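# Unadjusted Langevin sampling for locally smooth potentials: exponential complexity and a critical growth exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unadjusted Langevin algorithm, without taming, when the gradient of the potential grows like $|x|^p$ with $p>1$. The steps may form any deterministic sequence in $(0,1]$, the initial law is $\mathcal N(0,2I_d)$, and the error of the last iterate is measured in Kullback-Leibler (KL) divergence. For an explicit strongly convex potential, with one coordinate of growth $p$ and $d-1\ge1$ Gaussian coordinates, we find a critical exponent $p_c\approx3.485$. If $1<p<p_c$, the least number of steps that reaches a small accuracy $\epsilon$ is $\exp(\Theta(\sqrt{d/\epsilon}))$. If $p>p_c$, no schedule of any length reaches it. Thus step sizes alone can make the algorithm converge for a quartic potential, but not for a sextic one. For every $p>1$ we also construct a non-convex potential that is locally smooth, dissipative and satisfies a Poincaré inequality, and for which no such schedule converges.

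## 1 Introduction

Many computations in statistics and machine learning require samples from a density
$$\nu(x)=e^{-U(x)}\Big/\int_{\mathbb R^d}e^{-U(y)}dy .$$
This density is invariant for the Langevin diffusion $dY_t=-\nabla U(Y_t)dt+\sqrt2\,dB_t$. The Euler scheme for the diffusion is the unadjusted Langevin algorithm (ULA),
$$x_k=x_{k-1}-\eta_k\nabla U(x_{k-1})+\sqrt{2\eta_k}\,\xi_k,\tag{1}$$
driven by independent standard Gaussian vectors $\xi_k$. When $\nabla U$ is Lipschitz, polynomial complexity holds in KL divergence under a log-Sobolev inequality (Vempala and Wibisono, 2019; Mou et al., 2022). For well-conditioned strongly convex potentials, $\tilde O(\sqrt{d/\epsilon})$ steps give squared Wasserstein error $\epsilon$ (Pedrotti and Whalley, 2026).

Nguyen (2023) introduced mixture locally smooth potentials, whose gradients may grow with any exponent $p=\ell_G+\alpha_{GN}$. Theorem 1 of that paper states a polynomial KL bound for ULA on this class, under dissipativity and a Poincaré inequality. For $p>1$, however, constant steps are known to be unstable. Roberts and Tweedie (1996) and Mattingly et al. (2002) showed this over long times. The closest work to ours is Hutzenthaler et al. (2011), who proved that moments diverge on uniform grids of a fixed time interval. Their result has been extended to stochastic PDEs (Beccari et al., 2019; arXiv:2612.08506). The usual remedies tame the drift (Brosse et al., 2019; Lytras et al., 2026) or let the step depend on the current state (Lemaire, 2007; Wen et al., 2026).

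These results leave open whether (1) itself can be rescued by a better deterministic choice of steps. An argument for uniform grids does not settle this, because later and smaller steps can bring an escaping trajectory back.

Call $(\eta_1,\dots,\eta_K)\in(0,1]^K$ a *schedule*. It is deterministic, but may depend on $U$, $d$ and $\epsilon$. The bound $\eta_k\le1$ is also imposed in Nguyen (2023). Start from $x_0\sim\mathcal N(0,2I_d)$, and let $K_*(\epsilon)$ be the least length of a schedule whose last iterate has KL error at most $\epsilon$. Our main example is the $1$-strongly convex potential
$$U(x)=V_p(x^{(1)})+\frac12\sum_{i=2}^d(x^{(i)})^2,\qquad V_p(s)=\frac{(1+s^2)^{(p+1)/2}}{p+1},\qquad d\ge2 .$$
Our contributions are the following.

First, we determine $K_*(\epsilon)$ for this potential when $p\ne p_c$ and $\epsilon$ is below a constant depending only on $p$:
$$K_*(\epsilon)=\begin{cases}\exp\big(\Theta(\sqrt{d/\epsilon})\big),&1<p<p_c,\\ \infty,&p>p_c.\end{cases}\tag{2}$$
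Here $p_c\approx3.485$ is the solution in $(3,4)$ of
$$(p-1)^{p-1}=p^{p/(p+1)}+p^{2p/(p+1)}.\tag{3}$$

Second, for every $p>1$ we prove the exponential lower bound and show that non-increasing schedules never reach a small accuracy. Hence Theorem 1 of Nguyen (2023) fails when $\ell_G+\alpha_{GN}>1$, and changing its exponents or its schedule cannot restore a polynomial bound. The gap in its proof is the moment estimate of its Appendix B.2, which is derived for the diffusion and then applied to the iterates.

Third, for every $p>1$ we give a non-convex member of the class with $K_*(\epsilon)=\infty$ for small $\epsilon$. For this potential, and for $V_p$ with $p>p_c$, we extend the moment divergence of Hutzenthaler et al. (2011) from uniform grids to all deterministic grids.

We take from Hutzenthaler et al. (2011) the idea of weighing doubly exponential growth against a small probability. Non-monotone steps are familiar in optimization (Young, 1953; Altschuler and Parrilo, 2025), and Ho et al. (2022) use geometrically increasing steps for homogeneous losses. Away from rare events, our upper bound uses the interpolation of Vempala and Wibisono (2019), the second-order idea of Mou et al. (2022), and steps of order $1/k$ as in Dalalyan and Karagulyan (2019). To our knowledge, the lower bounds for arbitrary schedules, the convergent schedule and the threshold (3) are new.

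Section 2 gives the assumptions, and Section 3 states the lower and upper bounds. Section 4 treats non-convex potentials and general grids, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

We write $H$ for KL divergence and $I$ for relative Fisher information (see Appendix A), and $\mathcal L(x)$ for the law of $x$. Constants $c,C>0$ may change between lines. They never depend on $d$, $\epsilon$ or the schedule. The first three assumptions are those of Nguyen (2023).

**Assumption 1** (mixture local smoothness). For some $\ell_G\ge0$, $L_i>0$ and $0<\alpha_{G1}\le\dots\le\alpha_{GN}\le1$,
$$\|\nabla U(x)-\nabla U(y)\|\le(1+\|x\|^{\ell_G}+\|y\|^{\ell_G})\sum_{i=1}^NL_i\|x-y\|^{\alpha_{Gi}}.$$

**Assumption 2** ($\beta$-dissipativity). We have $\nabla U(0)=0$ and $\langle\nabla U(x),x\rangle\ge m_1\|x\|^\beta-m_2$ for some $m_1,m_2>0$.

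**Assumption 3** (Poincaré inequality). For some $\gamma>0$ and all smooth $g$, $\gamma\operatorname{Var}_\nu(g)\le\mathbb E_\nu\|\nabla g\|^2$.

All our examples with $p>1$ have the following form.

**Assumption 4** (one coordinate of growth $p>1$). We have $d\ge2$ and $U(x)=V(x^{(1)})+\frac12\sum_{i\ge2}(x^{(i)})^2$. The function $V\in C^2(\mathbb R)$ is even, $V'(s)\ge s^p$ for $s\ge0$, and $|V''(s)|\le B(1+|s|)^{p-1}$ for some $B$.

The decisive quantity is the largest factor by which one gradient step can shrink a long interval:
$$F_\eta(r)=\max_{|s|\le r}|s-\eta V'(s)|,\qquad\lambda(V)=\limsup_{r\to\infty}\ \sup_{\eta>0}\frac r{F_\eta(r)} .$$

**Lemma 1.** *Assumption 4 implies Assumptions 1–3, with $\beta=2$, with any exponents such that $\ell_G+\alpha_{GN}=p$, and with constants independent of $d$. Moreover $1\le\lambda(V)<\infty$.*

*Proof.* See Appendix B.1.

**Lemma 2.** *For $p>1$, the function $V_p$ satisfies the conditions of Assumption 4. The number $\lambda(V_p)$ is the unique positive root $\lambda_p$ of*
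$$(p-1)^{p-1}\lambda^p=p^p(1+\lambda).$$
*With $\eta=(1+1/\lambda_p)r^{1-p}$ we have $F_\eta(r)/r\to1/\lambda_p$ as $r\to\infty$. Finally, $\lambda_p>p^{p/(p+1)}$ for $p<p_c$, and $\lambda_p<p^{p/(p+1)}$ for $p>p_c$.*

*Proof.* See Appendix B.2.

Under Assumption 4 the coordinates of ULA are independent. Let $X_k$ be the first coordinate, let $\rho_k$ be its density, and let $\nu_V\propto e^{-V}$. We regard $X_0\sim\mathcal N(0,2)$ as the result of a step $\eta_0=1$ from $X_{-1}=0$, and put $T_k=\eta_0+\dots+\eta_k$.

Each other coordinate has law $\mathcal N(0,1+e_k)$, where
$$e_0=1,\qquad e_k=(1-\eta_k)^2e_{k-1}+\eta_k^2\in(0,1].\tag{4}$$
Its KL error is $\frac12(e_k-\log(1+e_k))\in[e_k^2/8,e_k^2/4]$. Therefore
$$\frac{d-1}8e_K^2\le H(\mathcal L(x_K)|\nu)-H(\rho_K|\nu_V)\le\frac{d-1}4e_K^2.\tag{5}$$

## 3 Complexity under arbitrary step-size schedules

An informal count suggests where the threshold lies. If $n$ steps remain, they can raise a large number to the power $p^n$, so events of probability $\exp(-p^n)$ matter. On such events the chain reaches radius $p^{n/(p+1)}$, and one ordinary step throws it to radius about $p^{np/(p+1)}$. The remaining steps shrink this radius by at most $\lambda(V)^n$. Recovery should therefore require $\lambda(V)\ge p^{p/(p+1)}$.

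### 3.1 Main result: lower bounds for every schedule

Throughout this subsection Assumption 4 holds, and $\lambda>\lambda(V)$ is fixed. A tail bound is not enough for our purpose, since a gradient step sends some distant points to the origin. We propagate instead a lower bound by a multiple of the probability density
$$g_r(s)=\frac\pi{4r}\cos\Big(\frac{\pi s}{2r}\Big)\mathbf 1_{\{|s|\le r\}} .$$
The first observation supplies such a bound at every time.

**Lemma 3.** *For every schedule, $0\le k\le K$ and $r\ge1$, we have $\rho_k\ge\exp(-C(r^{p+1}+T_k))\,g_r$.*

*Proof.* See Appendix C.1.

The second observation carries the bound through one step. The loss is proportional to the step size when the step is small, which lets us treat schedules of unbounded length.

**Lemma 4.** *There are $r_0\ge1$ and $C_1,C_2>0$ with the following property. For $r\ge r_0$ put $u=\eta_kr^{p-1}$, $w=\min\{\log\lambda,C_1u\}$ and $r'=F_{\eta_k}(r)$. Then*
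$$r'/r\ge\max\{e^{-w},\ u-1,\ u/(1+\lambda)\},$$
*and $\rho_{k-1}\ge m\,g_r$ implies $\rho_k\ge m\,e^{-C_2w}g_{r'}$.*

*Proof.* See Appendix C.2.

Define the *scale* of step $k$ as $a_k=\frac1{p-1}\log\frac1{\eta_k}\ge0$. The step overshoots at radii much larger than $e^{a_k}$. For $0\le s\le t\le K$, $a\ge0$ and $\mu>0$, put
$$n_{s,t}(a)=\#\{s<k\le t:a_k\le a\},\qquad P_{s,t}(a,\mu)=\max_{y\ge0}\Big\{n_{s,t}(a+y)-\frac y\mu\Big\},$$
$$D_{s,t}(a,\mu)=P_{s,t}(a,\mu)-n_{s,t}(a).$$
Thus at most $D_{s,t}(a,\mu)+y/\mu$ steps in $(s,t]$ have scale in $(a,a+y]$. If $y$ attains the maximum defining $P_{s,t}(a,\mu)$, then $D_{s,t}(a+y,\mu)=0$. The next lemma shows that sparse small steps cannot stop an explosion.

**Lemma 5.** *Let $0<\sigma<1$, $\mu>\sigma^{-1}\log\lambda$ and $q=p-(p-1)\sigma$. There is $z_*\ge1$ with the following property. Suppose that $\rho_s\ge m\,g_r$, where $z=\log r-a\ge z_*(1+D_{s,t}(a,\mu))$. Then there are $S$ and $r'$ such that*
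$$S\ge q^{n_{s,t}(a)}z,\qquad\log r'-a\ge(1-\sigma)S,\qquad\rho_t\ge m\,e^{-C_2\sigma S}g_{r'} .$$

*Proof.* See Appendix C.3.

The sharp threshold needs $\mu$ close to $\log\lambda$ and $q$ close to $p$. One application of Lemma 5 cannot give both, so we apply it twice. Put $\theta=(p+1)/p$.

**Lemma 6.** *Let $\sigma,\mu,q$ be as in Lemma 5, with $(1+C_2)\sigma\le\frac12$. Let $\mu_1>\log\lambda$ and $M\ge1$. There are an integer $j\ge1$ and a constant $C$ with the following property. If $\mathbb E|X_K|\le M$, $1\le i<t\le K$, $a\ge a_i$ and $n_{i,t}(a)\ge j$, then*
$$q^{P_{t,K}(a,\mu)}\le C\exp\big(\theta a+Ca_i+CD_{i,t}(a,\mu_1)\big)+CT_{i-1}.\tag{6}$$

*Proof.* See Appendix C.4.

It follows that a schedule with a bounded final moment has very few large steps.

**Lemma 7.** *If $K\ge1$ and $\mathbb E|X_K|\le M$, then for $0<v\le1$,*
$$\#\{1\le k\le K:\eta_k\ge v\}\le C\big(1+\log(1/v)+\log K\big),\tag{7}$$
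*where $C$ depends only on $V$ and $M$. The term $\log K$ can be omitted if the schedule is non-increasing, or if $\lambda(V)<p^{p/(p+1)}$.*

*Proof.* See Appendix C.5.

The Gaussian coordinates, on the other hand, need many steps that are not too small. This conflict gives the main result.

**Theorem 1.** *Let Assumption 4 hold and let $x_0\sim\mathcal N(0,2I_d)$. There are $c,\epsilon_0>0$, depending only on $V$, such that for all $d\ge2$ and $0<\epsilon\le\epsilon_0$:*

1. *$K_*(\epsilon)\ge\exp(c\sqrt{d/\epsilon})$.*
2. *No non-increasing schedule achieves $H(\mathcal L(x_K)|\nu)\le\epsilon$.*
3. *If $\lambda(V)<p^{p/(p+1)}$, then $K_*(\epsilon)=\infty$.*

*The same statements hold with the squared Wasserstein distance $W_2^2$ in place of $H$.*

*Proof.* See Appendix C.6.

### 3.2 Convergence below the critical exponent

Let $V=V_p$ with $1<p<p_c$. By Lemma 2 we can now choose $\lambda<\lambda_p$ and $\omega>1$ such that
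$$\omega^{p+1}>p,\qquad\omega^p<\lambda.\tag{8}$$
The schedule alternates *main steps*, which do the sampling, with *ladders* of tiny, geometrically increasing steps, which bring back rare excursions.

Let $A\ge2$ be a large constant and $J$ a large integer. Put
$$R=J^{3/(p-1)},\qquad R_n=R\omega^n,\qquad n_0=0,\qquad n_{m+1}=\lceil A(n_m+\log R)\rceil,\qquad K=n_{J+1}-1 .$$
Give step $k$ the *label* $n=K-k$, the number of steps that follow it. For $n_m\le n<n_{m+1}$ put $r_n=R_{n_m}\lambda^{n-n_m}$. For $0\le m\le J$, define
$$\eta_{K-n}=\begin{cases}h_{J-m},&n=n_{m+1}-1\quad\text{(main step)},\\(1+1/\lambda_p)\,r_{n+1}^{1-p},&n_m\le n<n_{m+1}-1\quad\text{(ladder)},\end{cases}\tag{9}$$
where $h_i=4/(i+\sqrt J)$ for $i\ge1$. The main step $h_0=\eta_0=1$ is the initialization.

**Lemma 8.** *For a suitable $A$ and all large $J$, (9) is a schedule with $K\le e^{CJ}$ and $\eta_K\ge cJ^{-3}$. Its ladder steps sum to at most $CJ^{-3}$. Every event $\mathcal E$ satisfies*
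$$\mathbb E\big[(2+|X_K|)^{p+1}\mathbf 1_{\mathcal E}\big]\le(2+R)^{p+1}\mathbb P(\mathcal E)+e^{-R}.\tag{10}$$

*Proof.* See Appendix D.1.

Estimate (10) controls only the final time. This suffices, because the entropy calculation can be done on an auxiliary chain with Lipschitz drift.

**Lemma 9.** *For all large $J$, the schedule (9) gives $H(\rho_K|\nu_V)\le CJ^{-2}$ and $e_K\le C/J$.*

*Proof.* See Appendix D.2.

**Theorem 2.** *Let Assumption 4 hold with $V=V_p$ and $1<p<p_c$, and let $x_0\sim\mathcal N(0,2I_d)$. There is $C$, depending only on $p$, such that $K_*(\epsilon)\le\exp(C\sqrt{d/\epsilon})$ for all $d\ge2$ and $0<\epsilon\le1$.*

*Proof.* By Lemma 9 and (5), the KL error is at most $Cd/J^2$. Take $J=\lceil C'\sqrt{d/\epsilon}\rceil$ with $C'$ large, and use $K\le e^{CJ}$. ∎

Theorems 1 and 2, together with Lemma 2, prove (2).

## 4 Extended result

### 4.1 Non-convex potentials of any superlinear growth

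If the gradient oscillates in size, no single step suits all the points of a long interval. The convergent regime can then disappear for every $p>1$.

**Theorem 3.** *Let $0<\alpha_{GN}\le1$ and $p=\ell_G+\alpha_{GN}>1$. Let $U$ have the product form in Assumption 4, with*
$$V'(s)=V_p'(s)\big(1+A\sin^2(A\log(1+s^2))\big)$$
*and $A$ large in terms of $p$. Then $U$ satisfies Assumptions 1–4 with $\beta=2$ and constants independent of $d$, and $\lambda(V)<p^{p/(p+1)}$. Consequently there is $\epsilon_0>0$ such that, for every $d\ge2$, every schedule started from $\mathcal N(0,2I_d)$ has $H(\mathcal L(x_K)|\nu)>\epsilon_0$.*

*Proof.* See Appendix E.1.

### 4.2 The Euler scheme on arbitrary grids

**Corollary 1.** *Let $V$ be as in Assumption 4 and let $T>0$. Apply the Euler scheme to $dY_t=-V'(Y_t)dt+\sqrt2\,dB_t$, $Y_0\sim\mathcal N(0,2)$, along a sequence of deterministic partitions of $[0,T]$ with $K$ intervals and mesh $h\to0$. If $h\log K\to0$, then $\mathbb E|X_K|\to\infty$. If $\lambda(V)<p^{p/(p+1)}$, this holds with no condition on $K$.*

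*Proof.* See Appendix E.2.

## 5 Applications

In these examples $d\ge2$ and $\epsilon$ is small.

**Example 1** (quadratic potential). For comparison, take $p=1$, so that every coordinate follows (4). Minimizing over $\eta_k$ gives $1/e_k\le1/e_{k-1}+1$, and the schedule $\eta_k=1/(k+1)$ attains equality. Hence $K_*(\epsilon)=\Theta(\sqrt{d/\epsilon})$. By (2), any small increase in the growth exponent of one coordinate exponentiates this complexity.

**Example 2** (Lipschitz Hessian). For $1<p\le2$, the derivative $V_p'''$ is bounded. The potential is then strongly convex with a Lipschitz Hessian, yet $K_*(\epsilon)=\exp(\Theta(\sqrt{d/\epsilon}))$. So Theorem 2 of Nguyen (2023), on locally Hessian smooth potentials, fails even when its parameter $\ell_H$ is zero.

**Example 3** (quartic potential). Up to a constant, $V_3(s)=s^4/4+s^2/2$, and $\lambda_3=3>3^{3/4}$. As the radius grows, the rescaled ladder map tends to $y-\frac43y^3$. This is $-\frac13$ times the Chebyshev polynomial $4y^3-3y$, and it folds $[-1,1]$ onto $[-\frac13,\frac13]$. The complexity is again $\exp(\Theta(\sqrt{d/\epsilon}))$.

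**Example 4** (sextic potential). For $V_5(s)=(1+s^2)^3/6$ we have $5>p_c$. The KL error is bounded away from zero over all schedules of all lengths.

## 6 Conclusion

For the strongly convex family studied here, deterministic steps can overcome superlinear growth when $p<p_c$, at an exponential cost of the order we have determined. They cannot do so when $p>p_c$. Over the whole mixture locally smooth class with $\ell_G+\alpha_{GN}>1$, no finite KL guarantee for ULA with such steps holds at small accuracy.

At $p=p_c$ the exponential lower bound holds, but we have not decided whether $K_*(\epsilon)$ is finite. Our lower bounds come from rare events and do not cover total variation. They also do not cover tamed or state-dependent schemes, or the range $\ell_G+\alpha_{GN}\le1$.

## Appendix A. Measure definitions and isoperimetry

For densities $\rho$ and $\nu$, let $H(\rho|\nu)=\int\rho\log(\rho/\nu)$ and $I(\rho|\nu)=\int\rho\|\nabla\log(\rho/\nu)\|^2$. Let $W_2^2(\rho,\nu)$ be the infimum of $\mathbb E\|x-y\|^2$ over couplings. We use four known facts.

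**(F1)** For probability measures $Q,Q'$ we have $\mathbb E_Q\varphi\le H(Q|Q')+\log\mathbb E_{Q'}e^\varphi$. In particular, $Q(\mathcal E)\log(1/Q'(\mathcal E))\le H(Q|Q')+\log2$ for every event $\mathcal E$.

**(F2)** If $W\in C^2(\mathbb R)$ and $sW'(s)\ge|s|$ for large $|s|$, then $\nu_W\propto e^{-W}$ satisfies a Poincaré inequality (Bakry et al., 2008). A product measure inherits the worst Poincaré constant of its factors.

**(F3)** If $W''\ge1$, then $I(\rho|\nu_W)\ge2H(\rho|\nu_W)$ (Bakry and Émery, 1985).

**(F4)** Let $W''$ be bounded, and let $Z$ have finite second moment and finite KL divergence from $\nu_W$. Let $Z_t=Z-tW'(Z)+\sqrt{2t}\,\xi$ have density $\varrho_t$, and put $\psi_t=(\log(\varrho_t/\nu_W))'$. Then
$$\frac d{dt}H(\varrho_t|\nu_W)=-I(\varrho_t|\nu_W)+\mathbb E\big[(W'(Z_t)-W'(Z))\,\psi_t(Z_t)\big]$$
(Vempala and Wibisono, 2019, proof of Lemma 3).

## Appendix B. Proofs of the preliminary lemmas

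Fix $C_0\ge1$ such that $|V''|\le C_0r^{p-1}$ on $[-r,r]$ for all $r\ge1$. Since $V'(0)=0$, this gives $V'(r)\le C_0r^p$ for $r\ge1$.

### B.1 Proof of Lemma 1

For $0<\alpha\le1$, the bound on $V''$ gives
$$\|\nabla U(x)-\nabla U(y)\|\le C(1+\|x\|+\|y\|)^{p-1}\|x-y\|\le C(1+\|x\|+\|y\|)^{p-\alpha}\|x-y\|^\alpha .$$
Taking $\alpha=\alpha_{GN}$ gives Assumption 1. Assumption 2 follows from $sV'(s)\ge|s|^{p+1}\ge s^2-1$, and Assumption 3 follows from (F2).

Letting $\eta\to0$ shows that $\lambda(V)\ge1$. For finiteness put $u=\eta r^{p-1}$. If $u\ge2$, then $F_\eta(r)\ge(u-1)r\ge r$. If $u<2$, evaluate at $s=cr$, where $c^{p-1}=1/(4C_0)$. For large $r$ this gives $F_\eta(r)\ge cr/2$. ∎

### B.2 Proof of Lemma 2

We have
$$V_p'=s(1+s^2)^{\frac{p-1}2},\qquad V_p''=(1+ps^2)(1+s^2)^{\frac{p-3}2},\qquad V_p'''=(p-1)s(3+ps^2)(1+s^2)^{\frac{p-5}2}.$$
So the conditions of Assumption 4 hold, and $V_p''\ge1$ increases with $|s|$.

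Put $\eta=ur^{1-p}$. As $r\to\infty$, $V_p'(ry)/r^p\to y^p$ uniformly on $[0,1]$. Hence, uniformly in $u\le2$,
$$\frac{F_\eta(r)}r\to\max_{0\le y\le1}|y-uy^p|=\max\{M_p(u),u-1\},\qquad M_p(u)=\max_{0\le y\le1}(y-uy^p).$$
For $u\ge2$ the ratio is at least $1$. The function $M_p$ decreases, and it equals $\frac{p-1}p(pu)^{-1/(p-1)}$ for $u\ge1$. The limit is therefore smallest at the point $u\in(1,2)$ where $M_p(u)=u-1$. Writing this value as $1/\lambda_p$ gives the stated equation. Its root is unique because $\lambda^p/(1+\lambda)$ increases.

Since $M_p(u)$ is nondecreasing in $p$, the continuous function $p\mapsto\lambda_p$ is non-increasing. The function $p^{p/(p+1)}$ increases strictly. Also $\lambda_3=3>3^{3/4}$ and $\lambda_4\le3<4^{4/5}$. So the two functions cross exactly once, in $(3,4)$. At the crossing $\lambda_p^{p+1}=p^p$, which turns the equation for $\lambda_p$ into (3). ∎

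## Appendix C. Proofs of the lower bounds

### C.1 Proof of Lemma 3

Put $\tau=r^{1-p}\le1$. Let $j\in\{0,\dots,k\}$ be the largest index with $\tau':=\eta_j+\dots+\eta_k\ge\tau$. It exists because $\eta_0=1$. Then $\tau'\le2$ and $\eta_{j+1}+\dots+\eta_k<\tau$.

*Mass near the origin.* Let $G_{-1}=0$ and $G_l=(1-\eta_l)G_{l-1}+\sqrt{2\eta_l}\,\xi_l$. Each $G_l$ is centered Gaussian with variance at most $2$. The KL divergence of the path law of $G$ from that of $X$, up to time $j-1$, is
$$\frac14\sum_{l<j}\eta_l\,\mathbb E\big(V'(G_{l-1})-G_{l-1}\big)^2\le CT_k .$$
Since $\mathbb P(|G_{j-1}|\le2)\ge\frac12$ and $T_k\ge1$, (F1) gives $\mathbb P(|X_{j-1}|\le2)\ge e^{-CT_k}$.

*Transition density.* Fix $|x|\le2$ and $|y|\le r$. Let $(Z_l)_{j-1\le l\le k}$ be a Gaussian random walk with increment variances $2\eta_l$, conditioned to go from $x$ to $y$. Let $\varphi$ be the density of $\mathcal N(0,2\tau')$. Expanding the Gaussian kernels of (1) shows that the density of $X_k$ at $y$, given $X_{j-1}=x$, equals
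$$\varphi(y-x)\,\mathbb E\exp\Big(-\frac12\sum_{l=j}^kV'(Z_{l-1})(Z_l-Z_{l-1})-\frac14\sum_{l=j}^k\eta_lV'(Z_{l-1})^2\Big).\tag{11}$$
Here $\varphi(y-x)\ge c\exp(-9r^2/(4\tau))\ge\exp(-Cr^{p+1})$.

Each $Z_l$ is Gaussian, with mean at most $2r$ in absolute value and variance at most $4$. Thus $\|V'(Z_l)\|_{L^2}\le Cr^p$, while $|V'(Z_{j-1})|\le C$. The second sum in (11) therefore has expectation at most $C+C\tau r^{2p}\le Cr^{p+1}$.

For the first sum put $t_l=\eta_l+\dots+\eta_k$. The bridge satisfies
$$\mathbb E[Z_l-Z_{l-1}\mid Z_{l-1}]=\frac{\eta_l}{t_l}(y-Z_{l-1}),\qquad\|y-Z_{l-1}\|_{L^2}\le\frac{3rt_l}{\tau'}+\sqrt{2t_l}.$$
Since $\sum_l\eta_l/\sqrt{t_l}\le2\sqrt{\tau'}$, the expectation of the first sum is at most
$$Cr^p\sum_{l=j}^k\eta_l\Big(\frac{3r}{\tau'}+\sqrt{\frac2{t_l}}\Big)\le Cr^{p+1}.$$
By Jensen's inequality, (11) is at least $\exp(-Cr^{p+1})$. Integrate over $|x|\le2$ against the law of $X_{j-1}$, and use $g_r\le\mathbf 1_{[-r,r]}$. ∎

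### C.2 Proof of Lemma 4

Write $\eta=\eta_k$, $f(s)=s-\eta V'(s)$ and $\phi=r'/r$. Choose $r_0$ so that $\phi\ge1/\lambda$ for all $r\ge r_0$ and all step sizes. Evaluating $f$ at $r$ gives $\phi\ge u-1$ and $\phi\ge1-C_0u$. In particular $u\le1+\phi\le(1+\lambda)\phi$.

Take $C_1=2C_0\max\{1,\log\lambda\}$. If $C_1u\le\log\lambda$, then $C_0u\le\frac12$ and $\phi\ge e^{-2C_0u}\ge e^{-w}$. Otherwise $\phi\ge1/\lambda=e^{-w}$. This proves the first assertion.

*Gradient step.* On $[-r,r]$ the map $f$ is odd and $\Lambda$-Lipschitz, where $\Lambda=1+C_0u\ge\phi$. Choose $s_*\in[-r,r]$ with $f(s_*)=r'$. For $0\le y\le r'$ there is $s$ between $0$ and $s_*$ with $f(s)=y$, and
$$1-\frac{|s|}r\ge\frac{|s_*-s|}r\ge\frac\phi\Lambda\Big(1-\frac y{r'}\Big).$$
Concavity of the sine on $[0,\pi/2]$ gives $\cos\frac{\pi s}{2r}\ge\frac\phi\Lambda\cos\frac{\pi y}{2r'}$. Negative $y$ are treated symmetrically. By the area formula, every Borel set $E$ satisfies
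$$\int_{f^{-1}(E)}g_r\ge\frac1\Lambda\int_{f^{-1}(E)}g_r|f'|=\frac1\Lambda\int_E\sum_{s:f(s)=y}g_r(s)\,dy\ge\Big(\frac\phi\Lambda\Big)^2\int_Eg_{r'} .$$
The ratio $\Lambda/\phi$ is at most $\lambda+C_0(1+\lambda)$, and also at most $e^{C_0u+w}$. Hence $\log(\Lambda/\phi)\le Cw$.

*Noise step.* The heat semigroup dominates the heat semigroup killed at $\pm r'$, of which $g_{r'}$ is an eigenfunction. Therefore
$$g_{r'}*\mathcal N(0,2\eta)\ge\exp\big(-\pi^2\eta/(4r'^2)\big)\,g_{r'} .$$
Finally, $\eta/r'^2\le\lambda^2\eta\le\lambda^2\min\{1,u\}\le Cw$. ∎

### C.3 Proof of Lemma 5

Write $D=D_{s,t}(a,\mu)$ and $n=n_{s,t}(a)$. Choose $\delta>0$ and $\sigma'$ with $(1+\delta)\mu^{-1}\log\lambda<\sigma'<\sigma$. Define
$$r_s=r,\qquad r_k=F_{\eta_k}(r_{k-1}),\qquad z_k=\log r_k-a,\qquad S_k=z+\sum_{s<l\le k}(z_l-z_{l-1})_+ .$$
Thus $z_l\le S_k$ for $l\le k$. Let $u_l=e^{(p-1)(a+z_{l-1}-a_l)}$ and $w_l$ be the quantities of Lemma 4 at step $l$. Call the step *large* if $a_l\le a$, and *small* otherwise. Let $W_k$ be the sum of $w_l$ over the small steps in $(s,k]$.

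We prove by induction that
$$W_k\le\sigma'S_k\qquad\text{and}\qquad z_k\ge(1-\sigma')S_k.\tag{12}$$
This is clear for $k=s$. Suppose it holds before $k$. Then $z_{l-1}\ge(1-\sigma')z_*$ for $s<l\le k$. If $z_*$ is large, Lemma 4 applies to all these steps, and every large one has $u_l\ge2$. Large steps thus do not decrease the radius, so $z_k\ge S_k-W_k$.

At most $D+(1+\delta)S_k/\mu$ small steps have $a_l-a\le(1+\delta)S_k$, and each has $w_l\le\log\lambda$. For an integer $b\ge0$, at most $C(S_k+b)$ steps have $a_l-a-(1+\delta)S_k\in(b,b+1]$, because $1+D\le S_k$. Each of these has $w_l\le C_1e^{-(p-1)(\delta S_k+b)}$. Their total over all $b$ is at most $C$. Hence
$$W_k\le\frac{(1+\delta)\log\lambda}\mu S_k+D\log\lambda+C\le\sigma'S_k,$$
where the last inequality holds for large $z_*$ because $S_k\ge z_*(1+D)$. This proves (12).

At a large step, Lemma 4 and (12) give, again for large $z_*$,
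$$z_k-z_{k-1}\ge(p-1)z_{k-1}-\log(1+\lambda)\ge(p-1)(1-\sigma)S_{k-1}.$$
Thus $S_k\ge qS_{k-1}$, and $S:=S_t\ge q^nz$.

In particular $n\le S/((q-1)z_*)$. The sum of all the $w_l$ is then at most $\sigma'S+n\log\lambda\le\sigma S$ for large $z_*$. Iterating Lemma 4 gives the density bound with $r'=r_t$. ∎

### C.4 Proof of Lemma 6

Choose $\sigma_1\in(\mu_1^{-1}\log\lambda,1)$ and put $q_1=p-(p-1)\sigma_1>1$. Let $z_*\ge p\log r_0$ be valid in Lemma 5 for both $(\sigma,\mu)$ and $(\sigma_1,\mu_1)$. Put $\delta=\log q/(\theta\mu)$, and choose $j$ with
$$(1-\sigma_1)q_1^j\ge2\max\{1,1/\delta\}.$$
Write $P=P_{t,K}(a,\mu)$ and $D=D_{i,t}(a,\mu_1)$. Let $y$ attain the maximum defining $P$. Then
$$n:=n_{t,K}(a+y)=P+y/\mu,\qquad D_{t,K}(a+y,\mu)=0 .$$

*Step $i$.* Put $z=z_*(1+D)+\delta y$, and define $r\ge r_0$ by $r^p=(1+\lambda)e^{a+z}/\eta_i$. Since $e^{\theta\delta y}=q^{y/\mu}$,
$$r^{p+1}\le Ce^{\theta a+Ca_i+CD}q^{y/\mu}.\tag{13}$$
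Lemma 3 at time $i-1$, followed by Lemma 4, gives
$$\rho_i\ge\exp(-C(r^{p+1}+T_{i-1}))\,g_{\hat r},\qquad\log\hat r\ge a+z .$$

*Steps in $(i,t]$.* Apply Lemma 5 with $(\sigma_1,\mu_1)$ and base scale $a$. Write the resulting radius as $e^{a+\bar z}$. Then
$$\bar z\ge(1-\sigma_1)q_1^jz\ge2(z_*+y),$$
and the coefficient in the density bound is multiplied by at least $e^{-C_3\bar z}$, where $C_3=C_2/(1-\sigma_1)$.

*Steps in $(t,K]$.* Apply Lemma 5 with $(\sigma,\mu)$ and base scale $a+y$. This is allowed because $\bar z-y\ge\bar z/2\ge z_*$. We obtain $S\ge q^n\bar z/2$, a final radius $r'\ge e^{(1-\sigma)S}$, and a further factor $e^{-C_2\sigma S}$.

The first absolute moment of $g_{r'}$ is $cr'$, and $1-\sigma-C_2\sigma\ge\frac12$. Therefore
$$\log M\ge\bar z\,(q^n/4-C_3)-C(r^{p+1}+T_{i-1}).$$
If $q^P\le8C_3$, then (6) is immediate. Otherwise $\bar z(q^n/4-C_3)\ge q^n/4$, so $q^{P+y/\mu}\le C(r^{p+1}+T_{i-1})$. Insert (13) and divide by $q^{y/\mu}\ge1$. ∎

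### C.5 Proof of Lemma 7

Write $n(a)=n_{0,K}(a)$. We must prove $n(a)\le C(1+a+\log K)$ in general, and $n(a)\le C(1+a)$ in the two special cases.

*General schedules.* Use Lemma 6 with $\mu_1=\mu$. Fix $a$ and put $b=1+a+\log K$. Let $i_1<\dots<i_n$ be the steps of scale at most $a$, and put $P_l=P_{i_l,K}(a,\mu)$. Then $n-l\le P_l\le K$.

For $l+j\le n$, take $i=i_l$, $t=i_{l+j}$ and $D=D_{i,t}(a,\mu)$. Since $T_{i-1}\le K$, (6) gives
$$P_{l+j}\le C_4(b+D)$$
with $C_4\ge1$. We also have $P_{i,K}\ge P_{i,t}+P_{t,K}$, by evaluating at the larger of the two maximizers on the right. Hence $P_l\ge P_{l+j}+D$.

If $l+j\le n-2C_4b$, then $P_{l+j}\ge2C_4b$, and the two inequalities give
$$P_l\ge\Big(1+\frac1{2C_4}\Big)P_{l+j}.$$
Since $P_1\le K$, this can be iterated at most $C\log K$ times. Thus $n\le Cb$.

*Non-increasing schedules.* If $n(a)\ge j+1$, the first $j+1$ steps have scale at most $a$. Use (6) with $i=1$ and $t=j+1$. Here $D_{i,t}=0$, $T_0=1$ and $P_{t,K}\ge n(a)-j-1$. So $n(a)\le C(1+a)$.

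*The case $\lambda(V)<p^{1/\theta}$.* Choose $\lambda>\lambda(V)$ and $\mu_1$ with $\log\lambda<\mu_1<\theta^{-1}\log p$. Choose $\sigma$ in Lemma 6 so small that $\log q\ge\theta\mu_1$. Let $j$ and $C_5$ be the constants of that lemma, and put $\kappa=(\theta+C_5)/\log q$.

Let $b\ge0$ maximize $n(b)-\kappa b$, and let $Q$ be the maximum. It suffices to bound $Q$, so assume $Q\ge j+1$. The total time satisfies
$$T_K=1+\int_0^\infty(p-1)e^{-(p-1)a}n(a)\,da\le C+Q .$$
Let $i\ge1$ be the first step of scale at most $b$. Let $y$ attain $P_{i,K}(b,\mu_1)$, and put $a=b+y$. Then
$$n_{i,K}(a)\ge Q+\kappa b-1+y/\mu_1,\qquad D_{i,K}(a,\mu_1)=0 .$$
Let $t$ be the $j$-th step after $i$ of scale at most $a$. Then $D_{i,t}(a,\mu_1)=0$ and $P_{t,K}(a,\mu)\ge n_{i,K}(a)-j$. Inequality (6) gives
$$q^{Q-1-j}e^{(\theta+C_5)b+\theta y}\le C_5e^{(\theta+C_5)b+\theta y}+C_5(C+Q).$$
Hence $q^{Q-1-j}\le C(1+Q)$, which bounds $Q$. ∎

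### C.6 Proof of Theorem 1

Suppose a schedule has KL error at most $\epsilon\le\epsilon_0<\frac18$. By (5) and (F1),
$$\mathbb E|X_K|\le1+\log\int e^{|s|}\nu_V(s)\,ds,\qquad e_K\le\delta:=\sqrt{8\epsilon/(d-1)}<1 .$$
If instead $W_2^2\le\epsilon$, then $\mathbb E|X_K|\le1+\int|s|\nu_V(s)\,ds$ and $(d-1)(\sqrt{1+e_K}-1)^2\le\epsilon$. Since $\sqrt{1+e}-1\ge(\sqrt2-1)e$ on $[0,1]$, we again get $e_K\le\delta$. In both cases Lemma 7 applies, with $M$ depending only on $V$.

Minimizing (4) over $\eta_k$ gives $e_k\ge e_{k-1}/(1+e_{k-1})$. Also $e_k\ge(1-2\eta_k)e_{k-1}$. Therefore
$$\frac1{e_k}-\frac1{e_{k-1}}\le\min\Big\{1,\frac{2\eta_k}{e_k}\Big\}.$$
Sum up to the first $k$ with $e_k\le\delta$, and bound the last increment by $1$. Together with (7), this yields
$$\frac1\delta-2\le\sum_{k=1}^K\min\Big\{1,\frac{2\eta_k}\delta\Big\}=\frac2\delta\int_0^{\delta/2}\#\{k\ge1:\eta_k\ge v\}\,dv\le C\Big(1+\log\frac1\delta+\log K\Big).$$
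For small $\epsilon_0$ it follows that $\log K\ge c/\delta\ge c'\sqrt{d/\epsilon}$, which is statement 1. In the situations of statements 2 and 3 the term $\log K$ is absent, and the inequality is impossible for small $\epsilon_0$. ∎

## Appendix D. Proofs of the upper bound

In this appendix $J$ is large, and constants do not depend on $J$.

### D.1 Proof of Lemma 8

We have $n_{m+1}+\log R\le(A+2)(n_m+\log R)$, so $K\le e^{CJ}$. Since $\omega<\lambda$, we also have $R_n\le r_n\le R\lambda^n$. The ladder steps therefore sum to at most $2\sum_nR_n^{1-p}\le CJ^{-3}$, and all steps lie in $(0,1]$. As $n_1\ge2$, the last step belongs to a ladder, and $\eta_K\ge(\lambda R)^{1-p}=cJ^{-3}$.

Write $Y_n=X_{K-n}$, and let $\zeta_n$ be the noise in the first coordinate at the step with label $n$. We claim that, for a small constant $c_0>0$,
$$|Y_{n+1}|\le r_{n+1}\quad\text{and}\quad|\zeta_n|\le c_0R_n^{(p+1)/2}\quad\Longrightarrow\quad|Y_n|\le r_n.\tag{14}$$

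At a ladder step put $r=r_{n+1}=\lambda r_n$. The step size is at most $2r^{1-p}$, so the noise contributes at most $2c_0r$. By Lemma 2,
$$|Y_n|\le(1/\lambda_p+o(1)+2c_0)\,r\le r/\lambda$$
when $c_0$ is small and $R$ is large.

At a main step, $n+1=n_{m+1}$ and $r_{n+1}=R_{n+1}$, so $|Y_n|\le CR_{n+1}^p$. This is at most $r_n$ provided that
$$(\lambda/\omega^p)^{n_{m+1}}\ge C\lambda R^{p-1}(\lambda/\omega)^{n_m}.$$
By (8), this holds when $A$ is a sufficiently large constant. Claim (14) follows.

We start from $Y_{K+1}=0$. If no noise exceeds its bound in (14), then $|X_K|\le r_0=R$. Otherwise let $\mathcal B_n$ be the event that the first violation in time has label $n$. Then
$$\mathbb P(\mathcal B_n)\le2\exp\big(-\tfrac12c_0^2R^{p+1}\omega^{(p+1)n}\big).$$
Every step satisfies $2+|Y_l|\le C(1+|\zeta_l|)(2+|Y_{l+1}|)^p$. Hence, on $\mathcal B_n$,
$$2+|X_K|\le\Xi_n:=(2+R\lambda^{n+1})^{p^{n+1}}\prod_{l=0}^n\big(C(1+|\zeta_l|)\big)^{p^l}.$$
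Independence and the Gaussian bound $\mathbb E(1+|\zeta|)^s\le(Cs)^{s/2}$ for $s\ge1$ give
$$\mathbb E\,\Xi_n^{2(p+1)}\le\exp\big(Cp^n(n+\log R)\big).$$
By the Cauchy–Schwarz inequality and $\omega^{p+1}>p$, for large $R$,
$$\sum_n\mathbb E\big[(2+|X_K|)^{p+1}\mathbf 1_{\mathcal B_n}\big]\le\sum_{n\ge0}\exp\big(Cp^n(n+\log R)-cR^{p+1}\omega^{(p+1)n}\big)\le e^{-R}.$$
This proves (10). ∎

### D.2 Proof of Lemma 9

*A recursion.* For $m\in\{1,2\}$ and any nonnegative sequence $(y_k)$,
$$y_0\le C,\quad y_k\le e^{-\eta_k}y_{k-1}+C\eta_k^{m+1}\quad\Longrightarrow\quad y_K\le C'J^{-m}.\tag{15}$$
Indeed, $\exp(-\sum_{l=i+1}^Jh_l)\le((i+1+\sqrt J)/J)^4$. The initial value thus contributes $O(J^{-2})$, and the ladder steps contribute $O(J^{-3})$. The main steps contribute at most $CJ^{-4}\sum_{i\le J}(i+\sqrt J)^{3-m}\le CJ^{-m}$. Applying (15) to (4) gives $e_K\le C/J$.

*An auxiliary chain.* Let $b=A_1\log J$, with a constant $A_1$ chosen below. Let $W$ be the even function with $W(0)=V(0)$ and $W''(s)=V''(\min\{|s|,b\})$. Then $s^2/2\le W\le V$, $W=V$ on $[-b,b]$, and $1\le W''\le V''(b)=O(\log^{p-1}J)$. The first three derivatives of $W$ are bounded almost everywhere by $C(1+|s|)^p$, uniformly in $b$.

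Let $\tilde X_k$, with density $\tilde\rho_k$, be ULA for $W$, with $\tilde X_0=X_0$ and the same steps and noises. For $k\ge1$ we have $\eta_k\le4/\sqrt J$, so $\eta_kW''\le1$. Hence $|s-tW'(s)|\le(1-t)|s|$ for $0\le t\le\eta_k$. Since $t+(1-t)^2\le1$, induction gives
$$\mathbb E\cosh(v\tilde X_k)\le e^{v^2}\qquad\text{for all }v\in\mathbb R .$$
The same bound holds after a partial step of size $t\le\eta_k$. So each moment of the auxiliary chain is bounded uniformly in $k$, $t$ and $J$.

*Its KL error.* Use (F4) with $Z=\tilde X_{k-1}$, and write $H_t$ and $I_t$ for the divergence and the Fisher information there. Taylor expansion at $Z_t$ and the moment bounds give
$$W'(Z_t)-W'(Z)=W''(Z_t)\sqrt{2t}\,\xi+\mathcal R_t,\qquad\|\mathcal R_t\|_{L^2}\le Ct .$$
Differentiating the Gaussian convolution that defines $\varrho_t$ gives
$$\mathbb E[\sqrt{2t}\,\xi\mid Z_t]=-2t(\log\varrho_t)'(Z_t)=-2t(\psi_t-W')(Z_t).$$
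The last term of (F4) therefore equals
$$-2t\,\mathbb E[(W''\psi_t^2)(Z_t)]+2t\,\mathbb E[(W''W'\psi_t)(Z_t)]+\mathbb E[\mathcal R_t\psi_t(Z_t)]\le Ct\sqrt{I_t},$$
since the first summand is nonpositive. With (F3), we get
$$\frac d{dt}H_t\le-\frac12I_t+Ct^2\le-H_t+Ct^2 .$$
Moreover $H(\rho_0|\nu_W)\le C$, because $s^2/2\le W\le V$. Integrating over each step and applying (15) gives $H(\tilde\rho_K|\nu_W)\le CJ^{-2}$.

*Comparison of the chains.* Let $\mathcal E=\{\max_{0\le k\le K}|\tilde X_k|>b\}$ and $\delta=\mathbb P(\mathcal E)$. The process $e^{-T_k}\cosh\tilde X_k$ is a nonnegative supermartingale with initial mean $1$, and $T_K\le4\log J$. The maximal inequality gives $\delta\le J^4/\cosh b$. Choose $A_1$ so that
$$\delta\le J^{-4}R^{-(p+1)} .$$
The two chains agree outside $\mathcal E$. So we can write $\rho_K=\rho^\circ+\rho^{\mathcal E}$ and $\tilde\rho_K=\rho^\circ+\tilde\rho^{\mathcal E}$, where $\rho^\circ$ is supported in $[-b,b]$ and the other two parts have mass $\delta$. Then
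$$H(\rho_K|\nu_V)=\int\rho^\circ\log\frac{\rho_K}{\rho^\circ}+\int\rho^\circ\log\frac{\rho^\circ}{\nu_V}+\int\rho^{\mathcal E}\log\frac{\rho_K}{\nu_V}.$$

The first integral is at most $\delta$, since $\log x\le x-1$.

For the second, note that $\nu_V\ge\nu_W$ on $[-b,b]$, because $W\le V$ with equality there. By Jensen's inequality, the integral is at most
$$\int\rho^\circ\log\frac{\tilde\rho_K}{\nu_W}\le H(\tilde\rho_K|\nu_W)-\int\tilde\rho^{\mathcal E}\log\frac{\tilde\rho^{\mathcal E}}{\nu_W}\le CJ^{-2}+\delta\log\frac1\delta .$$

For the third, the last Gaussian convolution gives $\rho_K\le(4\pi\eta_K)^{-1/2}\le CJ^{3/2}$. Also $-\log\nu_V(s)\le C(2+|s|)^{p+1}$. By (10), the integral is at most
$$C\big(\delta\log J+R^{p+1}\delta+e^{-R}\big).$$
All three integrals are thus at most $CJ^{-2}$. ∎

## Appendix E. Extended result

### E.1 Proof of Theorem 3

The function $V'$ is odd, and $V'(s)\ge V_p'(s)\ge s^p$ for $s\ge0$. The oscillating factor has derivative $O(1/(1+|s|))$. So Assumption 4 holds, and Lemma 1 gives Assumptions 1–3.

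Across $[re^{-2/A},r]$, the phase $A\log(1+s^2)$ increases by an amount that tends to $4>\pi$. For large $r$ this interval therefore contains a point where the squared sine is $0$ and a point where it is $1$. Evaluate at these two points, with $u=\eta r^{p-1}$ and $V_p'(r)\le2r^p$. This gives
$$F_\eta(r)/r\ge\max\{e^{-2/A}-2u,\ Ae^{-2p/A}u-1\}.$$
If $u\ge2e^{2p/A}/A$, the second entry is at least $1$. Otherwise the first is at least $e^{-2/A}-4e^{2p/A}/A$. Hence $\lambda(V)\to1$ as $A\to\infty$. Since $p^{p/(p+1)}>1$, statement 3 of Theorem 1 applies for large $A$. ∎

### E.2 Proof of Corollary 1

Suppose that $\mathbb E|X_K|\le M$ along a subsequence. Lemma 7 then gives
$$T=\int_0^h\#\{k\ge1:\eta_k\ge v\}\,dv\le Ch\big(1+\log(1/h)+\log K\big),$$
without the term $\log K$ when $\lambda(V)<p^{p/(p+1)}$. Under either hypothesis the right side tends to zero, a contradiction. ∎
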